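# Joint Transmission with Known Traffic Statistics – Per-User Delay Bounds Independent of the Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Joint Transmission (JT), two Base Stations (BSs) send a packet together after sharing it over a backhaul link. Grebla, Birand, van de Ven, and Zussman proved that such networks are stabilized by a policy that solves an NP-hard problem in each subframe, but gave no delay bound. We use their model: an arbitrary backhaul graph with finite link capacity, equal-size packets, independent transmission failures, and independent arrivals with finite second moments. For any load $1-\varepsilon<1$, we construct a randomized policy that, given the arrival distributions, guarantees *every* user $n$ a mean delay of $O(\sigma_n\varepsilon^{-1}\log(2\sigma/\varepsilon))$ subframes. Here $\sigma_n$ is the user's burstiness divided by its smallest positive success probability, and $\sigma=\max_n\sigma_n$. The bound does not involve the topology or the numbers of BSs and users, and is worst-case optimal up to the logarithm. For arrival distributions given as finite tables, the expected computation per subframe is polynomial in the input length, the capacities, $\sigma$, and $1/\varepsilon$.

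**Keywords:** Coordinated Multi-Point (CoMP), Joint Transmission, Scheduling, Delay, Matching Polytope, Queueing Networks.

## I. Introduction

A user near a cell boundary often has a poor channel to each nearby BS. JT improves reception by letting two BSs transmit the same packet on the same time-frequency block. This ties the schedules of neighboring cells together, so congestion may spread along the backhaul graph. It is therefore natural to ask whether some users must wait longer as the network grows.

Grebla et al. [1] modeled such networks and formulated the NP-hard OFDMA Joint Scheduling (OJS) problem. Their stability theorem states that solving OJS exactly in each subframe, with a queue-based utility, stabilizes every arrival rate in the capacity region. It does not bound the delay.

We strengthen stability to a delay guarantee for each user, throughout the same region. Our policy uses the arrival distributions, which the policy of [1] does not need. It simulates a processor-sharing network whose service rates are ratios of volumes of convex bodies, and rounds that service into subframe schedules. The main difficulty is that a non-bipartite backhaul graph has exponentially many capacity constraints. We show that the stationary law is a mixture, in each component of which only one chain of odd sets and two vertices affect a given link. This makes service times short enough, with high probability, that the outcomes of real transmissions can be fed back into the simulation.

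We make two contributions:

1. Given the arrival distributions, we achieve mean delay $O(\sigma_n\varepsilon^{-1}\log(2\sigma/\varepsilon))$ for each user on any backhaul graph (Theorem 1). Some instances require $\Omega(\sigma_n/\varepsilon)$ (Proposition 2).
2. We remove the NP-hard step. For tabulated arrival distributions, our policy takes expected time polynomial in the input length, the capacities, $\sigma$, and $1/\varepsilon$. For stability alone, one matching computation per subframe suffices, without arrival statistics (Proposition 1).

Section II reviews earlier work, and Sections III and IV give the model and the delay problem. Section V constructs the policy, Section VI bounds its delay, and Section VII concludes. Proofs are collected in the Appendix.

## II. Related Work

The model and its capacity region are from [1], whose stability proof follows the MaxWeight analysis of [2]. Hajek and Sasaki [3] connected link scheduling with the matching polytope.

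Delay under matching constraints has been studied mostly for the $m\times m$ input-queued switch. This is the case of our model with a complete bipartite graph, one block, and only error-free joint transmissions. Its optimal total backlog was conjectured in [4] to be $m/\varepsilon$, up to logarithms. Shah, Walton, and Zhong [5] obtained $O(m/\varepsilon+m^3)$, and Xu and Zhong [6] obtained $O(m\varepsilon^{-4/3}\log\max\{m,1/\varepsilon\})$ for known uniform rates. See also the recent work of Ameen and Wang [7]. Size-independent average delay is known for maximal scheduling on a fraction of the capacity region [8]. Our guarantee is per user, holds at every load below one, and allows non-bipartite constraints, retransmissions, and a backhaul stage.

The closest method is that of [5]. From it we take the ideas of emulating an insensitive bandwidth-sharing network [9], [10] and of converting arrivals into Poisson streams. Its general bound grows with the number of constraints, which here can be exponential. We therefore use a different rate allocation and a different emulation. Our rounding adapts Goemans' argument that extreme points are sparse on every vertex set [11]. It is completed by the theorems of Beck–Fiala [12] and Goldberg–Seymour [13], [14].

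## III. Network Model

### A. Subframes and queues

Each BS has $S\ge1$ blocks per subframe, and each backhaul link carries $K\ge1$ packets per subframe. User $n$ has a serving BS and possibly a secondary BS, joined to the former by a backhaul link. Subframe $t$ occupies $[t,t+1)$.

In subframe $t$, $W_n(t)$ packets arrive for user $n$, and they are available from time $t+1$. Arrivals are i.i.d. over time and independent across users, with mean $\lambda_n>0$ and finite second moment. The network starts empty. In a subframe, each packet undergoes at most one *operation*:

- A *single transmission* of an unforwarded packet uses one block of the serving BS and succeeds with probability $p_n$.
- *Forwarding* uses one unit of the backhaul link and always succeeds.
- A *joint transmission* of a forwarded packet uses the same block at both BSs and succeeds with probability $\hat p_n$.

We set $\hat p_n=0$ if there is no secondary BS. Each BS uses each block at most once. Outcomes are independent and become known at the end of the subframe, and a failed packet remains queued. As in [1], $L_n(t)$ and $\hat L_n(t)$ count the unforwarded and forwarded packets of user $n$.

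Let $p_n^*$ be the smallest positive number among $p_n,\hat p_n$, which we assume exists. Define
$$\kappa_n=\frac{\mathbb E W_n^2}{\mathbb E W_n},\qquad \sigma_n=\frac{\kappa_n}{p_n^*}\ge 1,\qquad \sigma=\max_n\sigma_n .$$
For Bernoulli arrivals, the burstiness $\kappa_n$ equals $1$.

### B. The resource graph

**Definition 1.** The *resource graph* $H=(V,E)$ has two disjoint parts. The *radio part* is the backhaul graph with a pendant edge added at each BS. Its pendant edges represent single transmissions, and its other edges joint transmissions. The *backhaul part* has one isolated edge per backhaul link, representing forwarding. We put $c_e=S$ on the radio part and $c_e=K$ on the backhaul part.

A subframe thus offers $S$ radio *slots* and $K$ backhaul slots, each carrying a matching of its part. Write $\partial v$ for the edges at $v$, $E[U]$ for the edges inside $U$, and $1_e$ for a unit vector. By Edmonds' theorem [15], the matching polytope of $H$ is
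$$P=\Big\{x\ge0:\ x(\partial v)\le1\ \ \forall v,\quad x(E[U])\le\tfrac{|U|-1}2\ \ \forall U\text{ with }|U|\ge3\text{ odd}\Big\}.$$
It admits polynomial-time separation [16].

Suppose a fraction $\alpha_n$ of user $n$'s packets use JT. On its single, backhaul, and joint edges, the user then needs $\lambda_n(1-\alpha_n)/p_n$, $\lambda_n\alpha_n$, and $\lambda_n\alpha_n/\hat p_n$ operations per subframe, where $0/0=0$. Let $\ell_e(\alpha)$ be the total on $e$ divided by $c_e$. The *load* is
$$\rho=\min\{r:\ \ell(\alpha)\in rP\text{ for some }\alpha\}.$$

The capacity region $\Lambda$ of [1] consists of the rate vectors that split into single, forwarded, and joint flows whose positive entries are strictly below the service rates of some mixture of schedules.

**Lemma 1.** *We have $\lambda\in\Lambda$ if and only if $\rho<1$. The load and a minimizing $\alpha$ are computable in polynomial time.*

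From now on $\rho=1-\varepsilon<1$, $\alpha$ is a minimizer, and $\ell=\ell(\alpha)$.

## IV. The Per-User Delay Problem

Following Little's law, we define the mean delay of user $n$ as
$$d_n=\frac1{\lambda_n}\limsup_{t\to\infty}\frac1t\sum_{i<t}\mathbb E\big[L_n(i)+\hat L_n(i)\big].$$
We want all $d_n$ to be small simultaneously.

Making them finite is easy. Give the single, forwarding, and joint operations of user $n$ the weights $p_nL_n$, $(L_n-\hat L_n)^+$, and $\hat p_n\hat L_n$, omitting the last two if $\hat p_n=0$. Policy JT-MW weights each edge $e$ by $c_e$ times its heaviest operation and finds a maximum weight matching of $H$. Each matched edge devotes its $c_e$ slots to that operation, as long as packets are available. The argument of [2] gives the following.

**Proposition 1.** *JT-MW runs in polynomial time and uses no arrival statistics. For every $\lambda\in\Lambda$, the function $\sum_n(L_n^2+\hat L_n^2)$ has negative drift outside a finite set, and all $d_n$ are finite.*

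The next bound limits what any policy can guarantee.

**Proposition 2.** *Let $\kappa\ge1$ be an integer, $p\in(0,1]$, and $\varepsilon\in(0,1/2]$. There is an instance with $S=1$, load $1-\varepsilon$, and all $\kappa_n=\kappa$ and $p_n^*=p$, in which every policy has $\max_n d_n\ge\kappa/(8p\varepsilon)$.*

## V. Per-User Delay Problem – Algorithms

We now construct policy JT-VOL. Delete from $H$ the edges with $\ell_e=0$, and set
$$\delta=\frac\varepsilon8,\quad \eta=\frac{\delta^4}{\sigma^3},\quad k=\Big\lceil\frac4{\delta^2\eta}\Big\rceil,\quad D=\Big\lceil\frac{128}\delta\ln\frac{384}{\delta^2\eta}\Big\rceil,\quad T=D\Big\lceil\frac{224\sigma}\delta\Big\rceil .$$
Thus $D=O(\varepsilon^{-1}\log(2\sigma/\varepsilon))$. From time $1$ onward, time is divided into *epochs* of length $T$. Each epoch is divided into *frames* of length $D$.

### A. Rate Allocation

Let $P_\delta$ be $P$ with its vertex constraints tightened to $x(\partial v)\le1-\delta$. Write its vertex and odd-set constraints as $A_j\cdot x\le b_j$. Put $a=(1+\delta)(1+3\delta)\ell$. Since $(1-\delta)P\subseteq P_\delta$ and $(1+\delta)(1+3\delta)(1-8\delta)\le e^{-4\delta}\le(1-\delta)^2$,
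$$a\in(1-\delta)P_\delta. \tag{1}$$

For $y\in\mathbb R^E$, let $h(y)=\max_{x\in P_\delta}x\cdot y$, and note that $h(y)=h(y^+)$. For $q\in\mathbb Z_+^E$, consider vectors $\theta\ge0$ with $q_e$ coordinates attached to each edge $e$. Let $M_e(\theta)$ be the largest coordinate on $e$, or $0$ if there is none. Define
$$\Phi(q)=\int_{\theta\ge0}e^{-h(M(\theta))}\,d\theta,\qquad \Phi(0)=1,\qquad r_e(q)=\frac{\Phi(q+1_e)}{\Phi(q)} .$$
The integral is finite because $h(M(\theta))\ge(1-\delta)\|\theta\|_\infty$.

When $q_e$ jobs are present on each edge $e$, we serve each job on $e$ at rate $1/r_e(q-1_e)$. Let $\phi_e(q)$ be the total rate on $e$.

**Lemma 2.** *For every $q$, $\phi(q)\in P_\delta$.*

The next lemma is the key estimate. It holds for each edge, however lightly loaded, and does not involve the size of $H$.

**Lemma 3.** *The weights $\Phi(q)\prod_e a_e^{q_e}/q_e!$ have a finite sum. If $\pi$ is the corresponding probability law, then for every $e\in E$,*
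$$\mathbb E_\pi\exp\big(\delta\, r_e(q)/16\big)\le 3/\delta .$$

### B. The Virtual Network

A *batch* is the nonempty set of packets arriving for one user in one subframe. Let $\beta_n=\mathbb P(W_n>0)$. For each subframe $t$, draw a Poisson variable $O_n(t)$ of mean $(1+\delta)\beta_n$. It is coupled monotonically with $1\{W_n(t)>0\}$, and given that indicator it is independent of everything else.

We issue $O_n(t)$ *tokens* at independent uniform times in $[t+1,t+2)$. Each token takes the oldest available batch of user $n$ that has no token. If there is none, it takes a dummy batch with the same distribution. Dummy packets are handled like real ones, except that their slots stay idle and their outcomes are simulated.

Each packet independently chooses JT with probability $\alpha_n$. The *route* of a token lists the operations its packets need, one packet after another. A packet needs forwarding if it chose JT, and then transmissions until the first success.

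The policy discovers the route as outcomes occur. For the analysis we sample it in advance, together with a *backup route* that has the same JT choices and independent outcomes. The *mark* $\xi$ of a token consists of its user, its batch size $W$, and these two routes, of lengths $s$ and $s'$. Tokens form a Poisson process with i.i.d. marks. Let $\nu_\xi$ be the rate of mark $\xi$.

Tokens follow their routes through a virtual network. For an operation on $e$, the token draws independent variables $\Gamma,\Gamma'$, each a sum of $k$ i.i.d. exponentials with total mean $1+3\delta$. It is *active* on $e$, served as in Section V-A, until it has received work $\Gamma/c_e$. It then *rests* for time $3D\Gamma'$.

A *class* $\gamma$ specifies a mark $\xi$, a position in its route, and one of the $2k$ exponential stages. Let $a_\gamma$ be $\nu_\xi$ times the mean work or duration of that stage. The class counts $m=(m_\gamma)$ form a Markov chain. Let $q(m)$ count its active tokens on each edge. The following is the usual product form [9], [10].

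**Lemma 4.** *The law $\Pi(m)\propto\Phi(q(m))\prod_\gamma a_\gamma^{m_\gamma}/m_\gamma!$ is stationary, and under it $q(m)$ has law $\pi$.*

### C. Rounding

An operation that is active for time at most $D$ receives its work in two consecutive frames. We move it entirely into one of them.

**Lemma 5.** *Let $P$ be the matching polytope of a graph, and let $(e_i)$ be a finite list of its edges. Suppose $y_i\in[0,1]$, $g,g'\ge0$, and*
$$g+\sum_iy_i1_{e_i}\in cP,\qquad g'+\sum_i(1-y_i)1_{e_i}\in c'P. \tag{2}$$
*In polynomial time one can find $z_i\in\{0,1\}$ such that (2) holds with $z$, $c+13$, $c'+13$ in place of $y$, $c$, $c'$.*

### D. The Policy

In each part of $H$, with $c=S$ or $c=K$, we reserve $\lceil\delta Dc\rceil$ of the $Dc$ slots of every frame for a *repair queue*.

Number the frames of an epoch from $1$. When frame $j$ ends, initialize $v_{j,e}$ to $c_e/(1+2\delta)$ times the virtual work done on $e$ in that frame. Set $v_0=0$.

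**Algorithm JT-VOL** (based on volumes)

1. At the start of each epoch, reset the virtual network to an independent sample from $\Pi$. These initial tokens are *fillers* and carry no packets. New tokens enter when issued.
2. *Drop* a token if it begins an operation with $\Gamma$ or $\Gamma'$ outside $[1+2\delta,2]$, or if an active phase exceeds time $D$. Dropped tokens and fillers continue through the virtual network with simulated outcomes.
3. At the end of frame $j$, list the operations of undropped, non-filler tokens whose active phase ended in that frame. Let $y_i$ be the fraction of the work of operation $i$ done in frame $j-1$.
4. On each part of $H$, apply Lemma 5 with left-hand sides $v_{j-1},v_j$ in (2) and the smallest $c,c'$. Replace $v_{j-1},v_j$ by the rounded vectors. Assign operation $i$ to frame $j-1$ if $z_i=1$, and to frame $j$ otherwise.
5. Edge-color the operations assigned to frame $j-1$, and execute them in the unreserved slots of frame $j+1$.
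6. At the end of the epoch, cancel all unexecuted operations. Move the undelivered packets of the epoch's tokens to the repair queue.
7. At the start of every frame, scan the repair queue in priority order. Later epochs come first, and within an epoch, undropped tokens precede dropped ones. Each packet takes one reserved slot for its next operation, if one is free at both ends of its edge.

In the analysis, transmissions in step 7 take their outcomes from the backup routes.

**Lemma 6.** *JT-VOL produces feasible schedules and uses each real outcome only after it occurs. An undropped token spends time at most $7Ds$ in the virtual network. If it finishes its route within the epoch, its packets are delivered by then.*

## VI. Queueing Dynamics

Lemma 3 implies that drops are rare for every type of token.

**Lemma 7.** *For each mark $\xi$ with route length $s$, the expected number of tokens of mark $\xi$ issued and dropped in an epoch is at most $4\eta s\,\nu_\xi T$.*

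Because the repair queue serves later epochs first, a packet in it is delayed only by adjacent traffic from its own and later epochs. The later epochs are independent of its own. This leads to our main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every instance of the model of Section III with load $1-\varepsilon<1$, JT-VOL, given the arrival distributions and success probabilities, satisfies*
$$d_n\le C\,\frac{\sigma_n}{\varepsilon}\,\ln\frac{2\sigma}{\varepsilon}\qquad\text{for every user } n.$$
*Suppose further that the data are rational and that each arrival distribution is given as a finite table $\mathbb P(W_n=0),\mathbb P(W_n=1),\dots$. Then the same bound is achieved with a long-run expected computation per subframe polynomial in the input length, $S$, $K$, $\sigma$, and $1/\varepsilon$.*

Here real arithmetic and standard random variates are counted at unit cost.

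For example, with Bernoulli arrivals and all $p_n^*$ bounded below, every user has mean delay $O(\varepsilon^{-1}\log(2/\varepsilon))$ in every network. By Proposition 2, only the logarithm and the constant can be improved in a bound that covers all instances.

## VII. Conclusions

In the JT model of [1] with known traffic statistics, the size and topology of the network need not enter any user's delay bound. The delay achieved is within a logarithm of the worst-case optimum.

We have not determined whether the logarithm is necessary, or how the optimal delay decreases with $S$ and $K$. It also remains open whether one policy can match Theorem 1 while, like JT-MW, using no arrival statistics.

## Appendix: Proofs

### Proof (Lemma 1)

A schedule consists of $S$ radio matchings and $K$ backhaul matchings. Its operation counts, divided by $c_e$, therefore lie in $P$, and the same holds for mixtures of schedules. Flows strictly below the rates of such a mixture give $\rho<1$.

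Conversely, write $\ell/\rho$ as a mixture of matchings. Give all $c_e$ slots of a matched edge to one user, chosen in proportion to its share of $\ell_e$. This serves each flow at $1/\rho$ times its rate.

The problem defining $\rho$ is a linear program with polynomial-time separation. ∎

### Proof (Proposition 1)

Let $\mathrm{MW}$ be the weight of the chosen matching. A slot of a matched edge is unused only if its queue has fewer than $S+K$ packets, and then its weight is below $S+K$. Since the arrivals have finite second moments, the drift is at most a constant plus $2\sum_n\lambda_nL_n-2\,\mathrm{MW}$. Moreover,
$$\lambda_nL_n\le\frac{\lambda_n(1-\alpha_n)}{p_n}\,p_nL_n+\lambda_n\alpha_n(L_n-\hat L_n)^++\frac{\lambda_n\alpha_n}{\hat p_n}\,\hat p_n\hat L_n .$$
Summing and using $\ell\in\rho P$ gives $\sum_n\lambda_nL_n\le\rho\,\mathrm{MW}$. The drift is thus at most a constant minus $2\varepsilon\,\mathrm{MW}$. On reachable states, $\mathrm{MW}$ is at least a positive multiple of the total backlog. This gives the first drift claim, and summing the drift over time bounds each $d_n$. ∎

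### Proof (Proposition 2)

Take one BS and two users, with $p_n=p$, $W_n\in\{0,\kappa\}$, and $\lambda_n=\rho p/2$. Let $A$ be the number of transmissions needed by one subframe's arrivals. Then $\mathbb EA=\rho$ and $\mathbb EA^2\ge\rho\kappa/p+\rho^2/2$.

The unfinished work is at least that of a non-idling unit-rate queue, whose limiting mean is at least $\mathbb E[A(A-1)]/(2\varepsilon)$. By memorylessness, the expected backlog is $p$ times the expected work. Hence
$$\max_nd_n\ge\frac{\kappa/p+\rho/2-1}{2\varepsilon}\ge\frac{\kappa}{8p\varepsilon}.\qquad∎$$

### Proof (Lemma 2)

The function $F(\theta)=h(M(\theta))$ is convex and piecewise linear. Fix a point of differentiability. Choose a maximizer $x(\theta)\in P_\delta$ that vanishes on empty edges, and a largest coordinate $i(e)$ on each nonempty edge.

The linear function $\theta'\mapsto\sum_ex_e(\theta)\theta'_{i(e)}$ lies below $F$ and touches it at $\theta$. Hence $\sum_{i\text{ on }e}\partial_iF=x_e(\theta)$. For $i$ on $e$, integrating first over $\theta_i$ gives $\int(\partial_iF)e^{-F}d\theta=\Phi(q-1_e)$. Therefore
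$$\phi(q)=\int x(\theta)\,\frac{e^{-F(\theta)}}{\Phi(q)}\,d\theta\in P_\delta.\qquad∎\tag{3}$$

### Proof (Lemma 3)

*Step 1: a continuous representation.* Give $(q,\theta)$ the measure $e^{-h(M(\theta))}\prod_e(a_e^{q_e}/q_e!)\,d\theta$. Its $q$-marginal has the stated weights.

Without the factor $e^{-h}$, the measure is a product over edges. Under it, $M_e$ has a unit atom at $0$ and density $\sum_{i\ge1}a_e^i\,i\,t^{i-1}/i!=a_ee^{a_et}$ for $t>0$. This is the image of $a_ee^{a_ey}dy$ on $\mathbb R$ under $y\mapsto y^+$. So, once finiteness is shown, we may write $M(\theta)=Y^+$, where $Y\in\mathbb R^E$ has density proportional to
$$\exp\big(a\cdot y-h(y)\big). \tag{4}$$
Given $Y$, the $q_e$ are independent. Each is $0$ if $Y_e\le0$, and $1+\mathrm{Poisson}(a_eY_e)$ otherwise.

*Step 2: a canonical dual solution.* By duality,
$$h(y)=\min\Big\{\sum_jb_jz_j:\ \sum_jz_jA_j-\zeta=y,\ \ z,\zeta\ge0\Big\}.$$
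The minimizers form a compact set. Among them, maximize $\sum_Uz_Ub_U^2$ over the odd sets $U$, and break remaining ties lexicographically. Call the result *canonical*.

We claim that its odd sets with $z_U>0$ have size at most $1/\delta$ and are laminar, meaning that any two are nested or disjoint. In each case below, move a small weight from the left side to the right side and absorb the surplus in $\zeta$. Singleton odd sets have row and cost zero.

- If $|U|>1/\delta$, use $A_U\le\frac12\sum_{v\in U}A_v$. The cost falls, since $(1-\delta)|U|<|U|-1$.
- If $U,U'$ intersect evenly and are neither nested nor disjoint, use $A_U+A_{U'}\le A_{U\setminus U'}+A_{U'\setminus U}+\sum_{v\in U\cap U'}A_v$. The cost falls by $\delta|U\cap U'|$ per unit moved.
- If they intersect oddly and are not nested, use $A_U+A_{U'}\le A_{U\cap U'}+A_{U\cup U'}$. The cost is unchanged and $\sum z_Ub_U^2$ rises.

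Each case contradicts the choice of the solution, which proves the claim.

*Step 3: independent exponentials.* Let $\mathcal J$ be the support of a canonical solution $\omega=(z,\zeta)$. Every $\omega'\ge0$ supported in $\mathcal J$ is canonical for its own right-hand side. Indeed, if $\omega''$ were better than $\omega'$, then $\omega+t(\omega''-\omega')$ would be feasible and better than $\omega$ for small $t>0$.

Canonical solutions are unique, so the columns indexed by $\mathcal J$ are linearly independent. Moreover, the cones $C_{\mathcal J}$ of their positive combinations partition $\mathbb R^E$. There are finitely many cones, and we discard those of measure zero.

On each remaining cone $h$ is linear, so its maximizer $x^{\mathcal J}\in P_\delta$ is constant there. Also,
$$a\cdot y-h(y)=-\sum_jz_j(b_j-A_j\cdot a)-\sum_ea_e\zeta_e .$$
Thus (4) is integrable. Given $Y\in C_{\mathcal J}$, the $z_j$ in the support are independent exponentials, with rates at least $\delta b_j$ by (1).

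Put $w=\sum_jz_jA_j\ge Y^+$. For an edge $f$, the sum $w_f$ involves its two ends and a chain of odd sets. The values $b_U$ along this chain are distinct integers in $[1,1/(2\delta)]$. Hence
$$\mathbb E\big[e^{\delta w_f/4}\mid\mathcal J\big]\le\Big(1-\frac1{4(1-\delta)}\Big)^{-2}\prod_{1\le i\le1/(2\delta)}\frac{4i}{4i-1}\le2\prod_{1\le i\le1/(2\delta)}\frac{i+1}i\le\frac2\delta. \tag{5}$$

*Step 4: adding one job.* Let $G=\sum_fx^{\mathcal J}_fw_f$, summed over the edges $f$ that meet $e$, including $e$ itself. The coefficients sum to at most $2$ and are constant given $\mathcal J$. Convexity and (5) give $\mathbb Ee^{\delta G/8}\le2/\delta$.

Set $x^{\mathcal J}$ to zero on these edges, and then put $1-\delta$ on $e$. The result is in $P$, since $e$ can be added to any matching that avoids its ends. It also obeys the tightened vertex constraints, so it lies in $P_\delta$.

Adding a coordinate of value $t$ on $e$ therefore raises $h(M)$ by at least $((1-\delta)t-G)^+$. Consequently
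$$r_e(q)\le\mathbb E\Big[\int_0^\infty e^{-((1-\delta)t-G)^+}dt\ \Big|\ q\Big]\le\mathbb E[2G+2\mid q].$$
Jensen's inequality yields $\mathbb Ee^{\delta r_e/16}\le2e^{\delta/8}/\delta\le3/\delta$. ∎

### Proof (Lemma 4)

The values $a_\gamma$ of the classes active on $e$ sum to $a_e$, and those of the resting classes have a finite sum. By the multinomial theorem and Lemma 3, $\Pi$ is a probability law with marginal $\pi$.

For a class $\gamma$ with mark $\xi$, the definitions give
$$\Pi(m+1_\gamma)\times(\text{completion rate of class }\gamma\text{ in state }m+1_\gamma)=\nu_\xi\,\Pi(m).$$
So, with the other tokens fixed at $m$, every step of a route carries the same probability flow, including arrival and departure. Summing these identities gives global balance. The chain does not explode, since the arrival rate and all routes are finite. ∎

### Proof (Lemma 5)

Increasing $c,c'$ by at most one, we may assume that they are positive and that the data are rationals of polynomial length. Replace $y$ by a vertex of the polytope of all vectors with entries in $[0,1]$ that satisfy (2). Let $I[U]$ be its fractional coordinates whose edges lie inside $U$. We claim that $|I[U]|\le4|U|$.

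Let $x$ be either vector in (2). Any nonnegative combination of the vertex and odd-set rows tight at $x$ is maximized at $x$. The matching linear program always has an optimal dual solution with laminar odd sets [15], [17]. By complementary slackness, the combination agrees, on the support of $x$, with a combination of vertex rows and rows of a laminar family. A convex cone covered by finitely many subspaces lies in one of them. Hence one laminar family serves for all tight rows.

On edges inside $U$, the vertex rows have rank at most $|U|$. The laminar family has fewer than $|U|$ distinct traces on $U$ of size at least two. Edges of fractional coordinates lie in the support of both vectors in (2). So the tight rows of both systems together have rank at most $4|U|$ on the columns $I[U]$. These columns are independent because $y$ is a vertex, and the claim follows.

Each coordinate occurs at two vertices of the graph. The Beck–Fiala procedure [12] therefore rounds the fractional coordinates, in polynomial time, changing each vertex sum by at most $2$. Each odd-set sum changes by at most $|I[U]|\le4|U|\le12(|U|-1)/2$. ∎

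### Proof (Lemma 6)

*Capacity.* Fix a part of $H$ with capacity $c$, and put $\bar c=Dc/(1+2\delta)$. By Lemma 2, each $v_j$ initially lies in $\bar cP$.

A listed operation has work at least $(1+2\delta)/c$. It thus contributes at least $y_i$ to $v_{j-1}$ and at least $1-y_i$ to $v_j$. So the remainders $g,g'$ in (2) are nonnegative, and the final $v_j$ dominates the counts of operations assigned to frame $j$. Each $v_j$ is rounded at most twice, so these counts lie in $(\bar c+26)P$.

By the Goldberg–Seymour theorem [13], a multigraph of maximum degree $\Delta$ can be edge-colored with
$$\max\Big\{\Delta+1,\ \max_{|U|\ge3\text{ odd}}\Big\lceil\frac{2|E[U]|}{|U|-1}\Big\rceil\Big\}$$
colors, and this takes polynomial time [14]. Hence $\bar c+27$ slots suffice. They fit beside the reserved slots, because $Dc-\bar c\ge\frac32\delta Dc$ and $\delta D\ge56$.

*Timing.* An operation whose active phase ends in frame $j$ is executed in frame $j+1$ or $j+2$, unless the epoch ends first. It is thus completed within time $3D$, before the token's rest ends. The virtual network first uses the outcome when that rest ends. So real outcomes are used only after they occur, and the operations of a token are executed in order and in distinct frames.

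Each operation of an undropped token takes virtual time at most $D+6D$, which gives the remaining claims. ∎

### Proof (Lemma 7)

The variance of $\Gamma$ is at most $2/k$. By Chebyshev's inequality, an operation has $\Gamma$ or $\Gamma'$ out of range with probability at most $4/(k\delta^2)\le\eta$.

Call an active token *slow* when its service rate is below $4/D$. An operation with work at most $2$ that stays active beyond time $D$ is slow for time at least $D/2$. For a class $\gamma$ active on $e$,
$$m_\gamma\Pi(m)=a_\gamma\, r_e(q(m)-1_e)\,\Pi(m-1_\gamma).$$
The stationary mean number of slow tokens in this class is therefore $a_\gamma\mathbb E_\pi[r_e1\{r_e>D/4\}]$. Using $r\le(32/\delta)e^{\delta r/32}$ and Lemma 3,
$$\mathbb E_\pi\big[r_e1\{r_e>D/4\}\big]\le96\,\delta^{-2}e^{-\delta D/128}\le\eta/4 .$$

The active classes of one position in the route have $\sum a_\gamma\le2\nu_\xi$, and the network is stationary throughout the epoch. So the expected number of drops of this second kind at that position is at most $(2/D)\,T\cdot2\nu_\xi\cdot\eta/4\le\eta\nu_\xi T$.

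Summing over positions gives $2\eta s\nu_\xi T$. The spare factor of two is used below for approximate sampling. ∎

### Proof (Theorem 1)

Fix a user $n$.

*Step 1: waiting for a token.* Let $J_t$ count the batches left without a token after subframe $t$'s tokens are allotted. Then $J_t=(J_{t-1}+\psi_t)^+$, where $\psi_t=1\{W_n(t)>0\}-O_n(t)$ has mean $-\delta\beta_n$. The monotone coupling gives $\mathbb P(\psi_t=1)\le\beta_n^2/2$. Hence
$$\mathbb E[\psi_t(\psi_t+1)]\le\beta_n^2+\mathbb E[O_n(O_n-1)]\le3\beta_n^2 .$$
Since $i(i+1)\ge0$ for all integers $i$, the drift of $J(J+1)$ is at most $3\beta_n^2-2\delta\beta_nJ$. The time average of $\mathbb EJ_t$ is thus at most $3\beta_n/(2\delta)$.

Batch sizes are independent of $J$ and have mean $\lambda_n/\beta_n$. So this stage adds $O(1/\delta)$ to $d_n$.

From here on we count dummy packets too. The tokens and virtual trajectories of different epochs are then i.i.d. It suffices to show that the user-$n$ packets of one epoch's tokens spend expected total time $O(\lambda_n\sigma_nDT)$ in the system after those tokens are issued.

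*Step 2: interference.* Let $E_n$ consist of the edges meeting an edge used by user $n$. At most three vertices cover $E_n$, so $\ell(E_n)\le3$. Define the *cost* $\chi$ of any token as the sum of $1/(\delta c_e)$ over the operations of its backup route on edges $e\in E_n$. Thus $\chi\le s'/\delta$.

Write $\langle f\rangle=\sum_\xi\nu_\xi f(\xi)$, and $\langle f\rangle_n$ for the sum over marks of user $n$. A geometric variable $\Theta$ with mean $1/p$ satisfies $\mathbb E[1+\Theta]\le2/p$ and $\mathbb E[\Theta(1+\Theta)]=(2/p)\mathbb E\Theta$. Expanding over the packets of a batch gives
$$\langle W\rangle_n\le2\lambda_n,\qquad\langle Ws\rangle_n=\langle Ws'\rangle_n\le3\lambda_n\sigma_n,$$
$$\langle\chi\rangle\le\frac4\delta,\qquad\langle\chi s\rangle,\ \langle\chi s'\rangle\le2\sigma\langle\chi\rangle\le\frac{8\sigma}\delta,\qquad\langle\chi^2\rangle\le\frac{8\sigma}{\delta^2}. \tag{6}$$

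Call a token *late* if it is issued within $7Ds$ of the end of its epoch. By Lemma 6, only late or dropped tokens reach the repair queue. Let $X$, $X^{\rm late}$, and $X^{\rm rep}$ be the total costs of all tokens of an epoch, of its late tokens, and of those reaching the repair queue. By (6) and Lemma 7,
$$\mathbb EX^{\rm late}\le7D\langle\chi s\rangle\le\frac T4,\qquad \mathbb EX^{\rm rep}\le\frac T4+4\eta T\langle\chi s\rangle\le\frac T2,$$
$$\mathbb EX^2=T^2\langle\chi\rangle^2+T\langle\chi^2\rangle\le\frac{25T^2}{\delta^2}. \tag{7}$$

*Step 3: time in the repair queue.* Follow a user-$n$ packet from its entry into the repair queue. It obtains a slot in at most $s'$ frames. In any other frame of its stay, at least $\delta Dc_e$ operations of higher priority meet its edge $e$, and they cost at least $D$ in total.

Put $R=2Ds'+X^{\rm late}_-$ if its token is undropped, and $R=2Ds'+X_-$ otherwise. The subscript means that its own token, whose cost is at most $Ds'$, is excluded. If the packet is still present after $j$ epochs, the priority rule implies
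$$jT\le R+X^{\rm rep}_1+\dots+X^{\rm rep}_{j-1}.$$
The $X^{\rm rep}_i$ belong to later epochs, and are independent of the packet's epoch.

Let $\tau$ be the first $j\ge0$ with $R+\sum_{i\le j}(X_i^{\rm rep}-T)<T$. The packet leaves within time $(\tau+1)T$. Up to time $\tau$ this walk is nonnegative, and by (7) its drift is at most $-T/2$. Optional stopping, conditional on the packet's epoch, gives $\mathbb E\tau\le2R/T$. The conditional expected time in the repair queue is thus at most $T+2R$.

*Step 4: summing over tokens.* Before delivery or repair, a packet of an undropped token waits at most $7Ds$, and a packet of a dropped token at most $T$. The expected total time is therefore at most
$$7DT\langle Ws\rangle_n+4DT\langle Ws'\rangle_n+\mathbb E\sum_{\rm late}W(T+2X_-^{\rm late})+\mathbb E\sum_{\rm dropped}W(2T+2X_-),$$
where the sums range over user $n$'s tokens.

We use the Mecke formula [18, Theorem 4.1]. It states that, in an expected sum over the points of a Poisson process, the remaining points may be replaced by an independent copy of the process. By (7), the third term is then at most $7D\langle Ws\rangle_n\cdot\frac32T$.

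By Cauchy–Schwarz, Lemma 7, and the Mecke formula, the fourth term is at most
$$\big(4\eta T\langle Ws\rangle_n\big)^{1/2}\big(T\langle W\rangle_n\,\mathbb E(2T+2X)^2\big)^{1/2}\le\lambda_nT\sqrt{24\eta\sigma}\cdot\frac{12T}\delta=O(\lambda_nDT).$$
The last step uses $\sqrt{\eta\sigma}=\delta^2/\sigma$ and $T\le225\sigma D/\delta$. By (6), all four terms are $O(\lambda_n\sigma_nDT)$. Hence $d_n=O(\sigma_nD)$, which is the delay bound.

*Step 5: computation.* We must sample $\Pi$ and evaluate $\phi$. The densities in (3) and (4) are proportional to $e^{-f}$, with $f$ convex and positively homogeneous. In dimension $d$, such a sample is a uniform point of $\{f\le1\}$ multiplied by an independent $\mathrm{Gamma}(d+1)$ variable (cf. [19]).

In both cases $f$ can be evaluated by linear programming over $P_\delta$. By (1), it satisfies
$$\min\{\delta/2,\min_ea_e\}\,\|\cdot\|_\infty\le f\le\|\cdot\|_1$$
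on its domain. A convex body with a membership oracle and known inner and outer balls can be sampled almost uniformly. The time is polynomial in the dimension, the logarithm of the ratio of the radii, and the inverse total variation error [20].

Given $Y$, we draw $q$ as in the proof of Lemma 3. The classes of the active tokens are then independent, with probabilities proportional to $a_\gamma$, and the resting tokens are Poisson. These can be drawn from the tables, using size-biased batches and memorylessness. In this way we sample $\Pi$ within total variation $\eta/3$.

After each virtual transition, we replace $\phi(q)$ by an average of sampled maximizers in (3). This average lies in $P_\delta$, so Lemma 6 still holds. By Hoeffding's inequality, polynomially many samples make the $\ell_1$ error of the $i$th estimate in an epoch at most $\eta/(3Tk\max\{S,K\})$, except with probability $\eta/(6i^2)$. The jump rates then differ from the exact ones by at most $\eta/(3T)$ in total.

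Hence, conditionally on all token times and marks, the exact and approximate chains can be coupled to agree throughout the epoch with probability at least $1-\eta$. The variables $\Gamma,\Gamma'$ keep their laws, so drops due to their range contribute at most $\eta s\nu_\xi T$. Overlong active phases contribute at most $2\eta s\nu_\xi T$ in the exact chain, plus $\eta\nu_\xi T$ for the coupling. Lemma 7 therefore still holds, and so do Steps 1–4.

By (5) and the finite tables, every fixed moment of the numbers of tokens and transitions in an epoch is polynomially bounded. Rounding and coloring take polynomial time. Scanning the repair queue takes polynomial time per packet, and its mean length was bounded above. ∎
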